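# Near-Optimal Recommendation Sets and Choice Queries in Configuration Spaces under Log-Concave Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal choice queries reduce to optimal recommendation sets, but the greedy guarantee for such sets requires a search over all options. We consider option spaces in $\mathbb R^d$ that can be accessed only through an exact solver for linear objectives, such as configuration problems and Markov decision processes. Utilities are linear, and the belief is any log-concave distribution from which we can sample. This includes every posterior obtained from a Gaussian or uniform prior by noiseless or logistic responses.

For fixed $k$ and $\varepsilon$, we find $k$ options whose expected loss is at most $1+\varepsilon$ times the optimum plus $\delta\sigma$, with work polynomial in $d$ and $1/\delta$. Here $\sigma$ is the largest standard deviation of a utility difference. For small $\varepsilon$, small constant $\delta$ and large $d$, we show that $d^{\Theta(\log k/\varepsilon^2)}$ solver calls are necessary and sufficient, even for adaptive algorithms. These upper bounds use two recent Gaussian comparison inequalities. If either log-concavity or the additive term is dropped, exponentially many calls are needed.

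## 1 Introduction

A recommender that is unsure of a user's preferences can show her several options and let her choose. The choice gives her a better product and gives the system information. Viappiani and Boutilier [18] proved that, for noiseless responses, these two purposes agree: the best recommendation set is also the choice query with the greatest expected value of information (EVOI). They derived a greedy algorithm with a guarantee on expected utility, and a fast local search. The same principle is now used in preferential Bayesian optimization [4].

The greedy algorithm examines every option. This is impossible when options are solutions of a constraint problem or policies of a Markov decision process (MDP), and [18] left these settings open. Later work has used gradient heuristics [17] and, for MDPs, greedy steps solved by integer programming [19]. The problem is also a segmentation problem in the sense of [12]. A constant-factor approximation of expected utility is known for matroids with independent Bernoulli weights [8]. Sampled maximizers have been used to shrink action spaces [20], and suprema of centered Gaussian processes admit dimension-free sparsifiers [15].

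In this paper we assume only that a *single* best option can be computed when the utility function is known. We determine how many such computations are needed to find a near-optimal *set* under a log-concave belief. Quality is measured by expected loss relative to the user's favorite option. Unlike a utility ratio, this measure does not change when a constant is added to all utilities.

Let $L^*$ be the least loss of $k$ options, and let $\sigma$ be the largest standard deviation of a utility difference. Our target is loss $(1+\varepsilon)L^*+\delta\sigma$.

- For fixed $k$ and $\varepsilon$, we reach the target with $k$ options and work polynomial in $d$ and $1/\delta$ (Theorem 1). For MDPs with log-concave reward beliefs, this is a polynomial-time approximation scheme for policy queries of fixed size, up to the additive term.
- For constant $\delta$ and any $k$, $d^{O(\log k/\varepsilon^2)}$ solver calls suffice. For small $\varepsilon,\delta$ and large $d$, this exponent is optimal up to a constant factor, already for the uniform prior on a cube (Theorem 3).
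- With work polynomial in $k$, $d$ and $1/\delta$, a simple seeding rule finds $O(k)$ options with loss $O(d)L^*+\delta\sigma$ (Theorem 2).
- Exponentially many calls are needed for general beliefs, or for $\delta=0$, even when $k=2$ (Theorem 4).

Our algorithms follow patterns from $k$-means clustering: averaging a few samples from a cluster [10, 13], and sampling points in proportion to their current cost [2, 3, 11]. Those analyses use squared Euclidean distance. Their extensions to Bregman divergences require further assumptions, such as comparability with a Mahalanobis distance [1]. Regret in a configuration space has no such structure, and it satisfies no approximate triangle inequality. We show that log-concavity of the belief can replace these properties for every option space. Theorem 1 also relies on Gaussian comparison inequalities from recent preprints [5, 6, 16], which we state in Section 3.

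## 2 Background: Recommendation Sets in Configuration Spaces

The options form a compact set $\mathbf X\subset\mathbb R^d$. A user with utility function $w\in\mathbb R^d$ values option $x$ at $x\cdot w$. A *solver* takes any $z\in\mathbb R^d$ and returns an option $x(z)$ maximizing $x\cdot z$. We write $h(z)=x(z)\cdot z$. In a configuration problem, a solver call is one constrained optimization. In an MDP, options are occupancy measures, $w$ is the reward function, and a call is one run of a planner.

The belief over $w$ is a distribution $\pi$ with mean $\mu$. Unless stated otherwise it is *log-concave*, meaning that it has a log-concave density on some affine subspace. Conditioning on a convex set preserves this property, and so does multiplying by a logistic choice likelihood. A log-concave prior therefore stays log-concave throughout an elicitation session with noiseless or logistic responses.

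We assume access to $\mu$ and to independent samples from $\pi$; see [14] for polynomial-time approximate samplers. *Work* counts samples, solver calls and arithmetic operations. The scale of the remaining uncertainty is

$$\sigma^2=\max_{x,y\in\mathbf X}\operatorname{Var}\big((x-y)\cdot w\big).$$

Our algorithms do not need to know $\sigma$.

**Definition 1** *The* regret *of an option is $r_x(w)=h(w)-x\cdot w$. For a finite set $S$, let*

$$r_S(w)=\min_{x\in S}r_x(w),\qquad Loss(S)=\mathbb E\,r_S(w).$$

*For a fixed $k\ge2$, let $L^*$ be the least loss of a set of at most $k$ options.*

Each $r_x$ is nonnegative and convex on $\mathbb R^d$. The expected utility of selection is $EUS(S)=\mathbb E\max_{x\in S}x\cdot w$, so $Loss(S)=\mathbb Eh-EUS(S)$.

Now treat $S$ as a query with noiseless responses. Let $EPU(S)$ be the expected utility of the best recommendation after the response. Let $T(S)$ contain the best recommendation for each possible response. By [18, Lemma 1],

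$$EUS(S)\le EPU(S)\le EUS(T(S)).\tag{1}$$

Thus $L^*$ is also the least expected loss achievable after one query of size $k$. A set of size at most $k$ with $Loss(S)\le(1+\varepsilon)L^*+\delta\sigma$ satisfies

$$EVOI(S)\ge EVOI^*-\varepsilon L^*-\delta\sigma .$$

For logistic responses, the same bound holds after subtracting the term $\Delta_{\max}$ of [18, Lemma 2 and Thm. 3]. It therefore suffices to study $Loss$.

We use one elementary estimate twice. For any $y\in\mathbf X$,

$$\operatorname{Var}\Big(\max_{x\in S}(x-y)\cdot w\Big)\le|S|\,\sigma^2.\tag{2}$$

To see this, write the variance as half the mean squared difference between two independent copies. The difference of two maxima is at most the largest individual difference in absolute value.

## 3 Averaged Utility Samples

We first find one good option for a population $\nu$ of users whose mean is unknown.

**Definition 2** *An option $x$ is* $\kappa$-good *for $\nu$ if $\mathbb E_\nu r_x\le(1+\kappa)\min_{y\in\mathbf X}\mathbb E_\nu r_y$.*

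If $\nu$ has mean $c$, then $\mathbb E_\nu r_x-\mathbb E_\nu r_y=(y-x)\cdot c$. The next lemma controls this quantity when the solver is called at a point other than $c$.

**Lemma 1** *Let $c,v\in\mathbb R^d$, $y\in\mathbf X$ and $0<\tau<1$. Then $x=x((1-\tau)c+\tau v)$ satisfies*

$$(y-x)\cdot c\le\frac{\tau}{1-\tau}\,r_y(v).$$

**Proof**: Optimality of $x$ gives $(1-\tau)(y-x)\cdot c\le\tau(x-y)\cdot v\le\tau r_y(v)$. ∎

We will show that the deviation of a small sample average from $c$ can be magnified by $1/\tau$ without leaving a region of low regret.

A *gauge* $\|\cdot\|$ is a finite, nonnegative, convex, positively homogeneous function. Let $Z_1,\dots,Z_m$ be i.i.d. log-concave vectors in $\mathbb R^d$ with mean zero and identity covariance, and let $G$ be standard Gaussian. There is a universal constant $C$ such that, for every gauge,

$$\mathbb E\|G\|\le C\sqrt{\ln(ed)}\;\mathbb E\|Z_1\|,\tag{3}$$

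$$\mathbb E\Big\|\frac{Z_1+\dots+Z_m}{\sqrt m}\Big\|\le C\sqrt{1+\frac{\ln(ed)}{m}}\;\mathbb E\|G\|.\tag{4}$$

Inequality (3) is the comparison of Bizeul and Klartag [6, Thm. 3.5] combined with Letwin's bound on the third-moment constant; see [5, Thm. 1.2]. Inequality (4) is the comparison theorem of [16], in the form applied in Section 8 of that paper. It suffices to know (4) for norms: apply it to $\|v\|+\|-v\|+\eta|v|$ and let $\eta\downarrow0$.

**Lemma 2** *Let $\nu$ be log-concave on $\mathbb R^d$, and let $\bar w$ be the average of $m$ independent samples from $\nu$. In each of the following cases, $x(\bar w)$ is $\kappa$-good for $\nu$ with probability at least $1/2$:*

*(i) $\kappa=\varepsilon\in(0,1]$ and $m=\lceil C_0\ln(ed)/\varepsilon^2\rceil$, where $C_0$ is a universal constant;*

*(ii) $\kappa=24d$ and $m=1$.*

**Proof**: Let $c$ be the mean of $\nu$, let $y=x(c)$, and put $\rho=\mathbb E_\nu r_y$. We work in the affine hull of the support of $\nu$. Its dimension is at most $d$, and we may assume it is positive.

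(i) Fix $\rho'>\rho$. Put $f(v)=r_y(c+v)$ and $K=\{v:f(v)\le2\rho'\}$. Jensen's inequality gives $f(0)<\rho'$. Hence $K$ is a closed convex neighborhood of the origin. Let $\|\cdot\|$ be its gauge.

If $\|v\|=t>1$, then

$$2\rho'=f(v/t)\le(1-1/t)\rho'+f(v)/t,$$

so $f(v)\ge t\rho'$. It follows that $\|v\|\le1+f(v)/\rho'$ for all $v$, and hence $\mathbb E_\nu\|w-c\|\le2$.

Change coordinates so that $\nu$ has identity covariance, and apply (4) and then (3). For $m\ge\ln(ed)$,

$$\mathbb E\|\bar w-c\|\le 2\sqrt2\,C^2\sqrt{\ln(ed)/m}.$$

This is at most $\varepsilon/6$ when $C_0$ is large enough. By Markov's inequality, $\|\bar w-c\|\le\tau:=\varepsilon/3$ with probability at least $1/2$.

In that event, $v=c+(\bar w-c)/\tau$ satisfies $r_y(v)\le2\rho'$ and $\bar w=(1-\tau)c+\tau v$. Lemma 1 gives

$$(y-x(\bar w))\cdot c\le\frac{2\tau\rho'}{1-\tau}\le\varepsilon\rho'.$$

Let $\rho'\downarrow\rho$.

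(ii) Let $K=\{v:r_y(v)\le4\rho\}$, so that $\nu(K)\ge3/4$. Put $\tau=1-1/(6d)$. The density $p$ of $\nu$ satisfies $p(c)\ge e^{-d}\sup p$ [9]. By log-concavity,

$$p((1-\tau)c+\tau v)\ge p(c)^{1-\tau}p(v)^\tau\ge e^{-1/6}p(v).$$

A change of variables gives

$$\nu\big((1-\tau)c+\tau K\big)\ge\tau^de^{-1/6}\nu(K)\ge(5/6)^2(3/4)>1/2.$$

For a sample in this set, Lemma 1 gives $(y-x(\bar w))\cdot c\le24d\rho$. ∎

The sharp forms (3) and (4) affect only the value of $m$. Theorem 1.5 of [6] alone compares $\mathbb E\|Z_1\|$ with $\mathbb E\|G\|$ within a factor $O(\ln(ed))$ in both directions. Applying it to $Z_1$ and to the normalized sum gives part (i), and hence Theorem 1, with $m=O(\ln^4(ed)/\varepsilon^2)$. Theorems 2–4 use none of these comparisons.

## 4 The Connection between Regret and User Segments

Fix an optimal set $\{y_1,\dots,y_k\}$ for the analysis. Let *segment* $A_j$ contain the users who would select $y_j$ from it, with ties going to the smaller index. The segments are convex and partition $\mathbb R^d$. Put $\ell_j=\mathbb E[\mathbf 1_{A_j}r_{y_j}]$, so that $\sum_j\ell_j=L^*$.

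Fix $(m,\kappa)$ as in either case of Lemma 2. The *excess* of a set $S$ on segment $j$ is

$$e_j(S)=\mathbb E[\mathbf 1_{A_j}r_S]-(1+\kappa)\ell_j .$$

The segment is *settled* if $e_j(S)\le0$. Adding options never increases an excess, and

$$\sum_je_j(S)=Loss(S)-(1+\kappa)L^*.\tag{5}$$

A *plain trial* calls the solver on the average of $m$ samples from $\pi$. All $m$ samples fall in $A_j$ with probability $\pi(A_j)^m$. By Lemma 2, the resulting option settles segment $j$ with probability at least $\pi(A_j)^m/2$.

This probability is too small for rare segments with high stakes. To reach them, we sample the users who are currently served badly.

**Definition 3** *Let $S$ be a nonempty set of options. A* regret sample *is obtained by drawing $n$ particles from $\pi$ and selecting one with probability proportional to $r_S$ (arbitrarily if all regrets vanish). A* regret trial *calls the solver on the average of $m$ independent regret samples.*

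A regret trial uses $mn+1$ solver calls. Regret samples need not be log-concave. However, the advantage of $y_j$ over $S$ is a concave function of $w$ and is a lower bound on $r_S$. This is enough to apply Lemma 2.

**Lemma 3** *Let $0<\delta\le1$, $\gamma>0$ and $1\le|S|\le s$. Suppose that $L=Loss(S)>\delta\sigma$, that $e_j(S)\ge\gamma L$, and that $n\ge4s/(\gamma\delta^2)$. Then, with probability at least*

$$\frac12\Big(\frac{e_j(S)}{60L}\Big)^m,$$

*all $m$ regret samples lie in $A_j$ and the trial returns an option $x$ such that $S\cup\{x\}$ settles segment $j$.*

**Proof**: Define

$$g(w)=r_S(w)-r_{y_j}(w)=\min_{x'\in S}(y_j-x')\cdot w .$$

This function is concave, and $g\le r_S$. The set $A=A_j\cap\{g>0\}$ is convex, and

$$D:=\mathbb E[\mathbf 1_Ag]\ge e_j(S)\ge\gamma L>0 .$$

Hence $\nu=\pi(\cdot\mid A)$ is well defined and log-concave.

Any option $x$ that is $\kappa$-good for $\nu$ settles the segment. Indeed, $\mathbb E[\mathbf 1_Ar_x]\le(1+\kappa)\mathbb E[\mathbf 1_Ar_{y_j}]$, while $r_S\le r_{y_j}$ on $A_j\setminus A$. It remains to compare regret samples with samples from $\nu$.

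*The law of a regret sample.* Let $W$ be the total regret of $n-1$ particles. At a point $w$ with $r_S(w)>0$, the density of a regret sample with respect to $\pi$ is

$$n\,\mathbb E\frac{r_S(w)}{r_S(w)+W}\ \ge\ \phi(r_S(w)),\qquad\text{where }\ \phi(t)=\frac{t}{L+t/n}.$$

The inequality follows from Jensen's inequality and $\mathbb EW\le nL$. The function $\phi$ is increasing and concave on $[0,\infty)$. The law of a regret sample is therefore at least the measure $\alpha f\nu$, where

$$\alpha=\mathbb E[\mathbf 1_A\phi(g)],\qquad f=\phi(g)/\mathbb E_\nu\phi(g).$$

Here $f$ is positive and concave on $A$, and $\mathbb E_\nu f=1$.

*A lower bound on $\alpha$.* We have $\mathbb Eg\le L$, and $\operatorname{Var}g\le s\sigma^2$ by (2). Thus

$$\mathbb Eg_+^2\le(L+\sigma\sqrt s)^2\le4sL^2/\delta^2\le nLD.$$

By Cauchy–Schwarz,

$$D^2\le\alpha\,\mathbb E[\mathbf 1_A\,g\,(L+g/n)]\le2\alpha LD .$$

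So $\alpha\ge D/(2L)$.

*The weight $f$ is rarely small.* The set $\{(w,t):w\in A,\ f(w)>t\}$ is convex. By Prékopa's theorem, $\psi(t)=-\ln\nu(f>t)$ is convex on $[0,\infty)$, and $\psi(0)=0$. Hence $\psi(u)\ge u\psi(t)/t$ for $u\ge t>0$. Whenever $\psi(t)>0$,

$$1=\int_0^\infty e^{-\psi(u)}\,du\le t+\frac{t}{\psi(t)} .$$

For $t\le1/2$ this gives $\nu(f\le t)\le\psi(t)\le2t$. The bound $\nu(f\le t)\le 2t$ is trivial for larger $t$. Therefore

$$\mathbb E_\nu\max(0,-\ln f)\le\int_0^\infty\min(1,2e^{-u})\,du=1+\ln2 .$$

*Conclusion.* Let $E\subseteq A^m$ be the set of tuples whose average gives a $\kappa$-good option for $\nu$. Lemma 2 gives $\nu^m(E)\ge1/2$. Applying Jensen's inequality conditionally on $E$, the regret samples fall in $E$ with probability at least

$$\alpha^m\int_E\prod_{i=1}^mf(w_i)\,d\nu^m\ \ge\ \frac{\alpha^m}{2}\,e^{-2m(1+\ln2)}\ \ge\ \frac12\Big(\frac{\alpha}{30}\Big)^m .$$

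Finally, $\alpha\ge e_j(S)/(2L)$. ∎

The bound does not involve $\pi(A_j)$. It depends only on the share of the current loss that the segment could remove.

## 5 Set Optimization Strategies

We now turn trials into sets. Three of our strategies must *select* the best of $M$ explicit sets, each of size at most $s$. They do so by comparing empirical values of $EUS$ on common fresh samples. By (2), Chebyshev's inequality and a union bound, $\lceil4Ms/(\beta\eta^2)\rceil$ samples identify a set within $\eta\sigma$ of the best with probability at least $1-\beta$. Selection needs no solver calls.

**Theorem 1** *Let $\pi$ be log-concave, let $\varepsilon,\delta\in(0,1]$, and let $m=\lceil C_0\ln(ed)/\varepsilon^2\rceil$. For every compact option space, each strategy below returns, with probability at least $3/4$, a set $S$ with*

$$Loss(S)\le(1+\varepsilon)L^*+\delta\sigma .$$

| Strategy | Size of $S$ | Cost |
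|---|---|---|
| Pooling | at most $k$ | $(k/\delta)^{O(m)}$ solver calls |
| Tree search | at most $k$ | $(k/\varepsilon)^{O(km)}/\delta^2$ work |
| Greedy | $O(k\log(k/\delta))$ | $(k/\varepsilon)^{O(m)}\operatorname{poly}(1/\delta)$ work |

For $d\ge2$, tree search thus takes $d^{O(k\log(k/\varepsilon)/\varepsilon^2)}/\delta^2$ work. This is polynomial for fixed $k$ and $\varepsilon$.

**Proof**: We take $\kappa=\varepsilon$ and prove the bound $(1+2\varepsilon)L^*+2\delta\sigma$. Halving $\varepsilon$ and $\delta$ then gives the theorem. Write $x_0=x(\mu)$.

**Pooling** Put $p=(\delta/k)^2$. Form a pool from $x_0$ and the outputs of $\lceil2p^{-m}\ln(10k)\rceil$ plain trials. Select among its subsets of size at most $k$, with $\eta=\delta$ and $\beta=1/10$.

With probability at least $9/10$, every segment of mass at least $p$ is settled by a single pool member. Assign $x_0$ to each lighter segment. Since $(y_j-x_0)\cdot\mu\le0$, the extra loss on such a segment is

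$$\mathbb E[\mathbf 1_{A_j}(y_j-x_0)\cdot w]\le\mathbb E[\mathbf 1_{A_j}(y_j-x_0)\cdot(w-\mu)]\le\sigma\sqrt p=\delta\sigma/k .$$

So some subset of size at most $k$ has loss at most $(1+\varepsilon)L^*+\delta\sigma$. Selection adds at most $\delta\sigma$.

**Progress of a regret trial** The other two strategies share one estimate. Call a nonempty set $S$ *unfinished* if $Loss(S)>(1+2\varepsilon)L^*+\delta\sigma$. Its total excess $e(S)=Loss(S)-(1+\varepsilon)L^*$ then satisfies

$$e(S)>\delta\sigma,\qquad e(S)\ge\frac{\varepsilon}{1+2\varepsilon}Loss(S)\ge\frac\varepsilon3Loss(S).$$

By (5), some segment has excess at least $e(S)/k$. Put

$$\gamma=\frac{\varepsilon}{3k},\qquad n=\Big\lceil\frac{4s}{\gamma\delta^2}\Big\rceil,\qquad q=\frac12\Big(\frac\gamma{60}\Big)^m,$$

where $s$ bounds the size of the sets considered. By Lemma 3, a regret trial settles that segment with probability at least $q$.

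**Tree Search** Take $s=k$ and build a tree of depth $k$ whose root is the empty set. Each internal node $S$ has $J=\lceil\ln(10k)/q\rceil$ children $S\cup\{x\}$, one for each of $J$ independent trials. The root uses plain trials, and all other nodes use regret trials. Select among the nonempty nodes, with $\eta=\delta$ and $\beta=1/10$.

Some segment has mass at least $1/k$, so a trial at the root settles it with probability at least $k^{-m}/2\ge q$. At an unfinished node, a trial settles a new segment with probability at least $q$.

Starting at the root, move to a child that settles a new segment, and repeat while the current node is unfinished. Each move is available with conditional probability at least $1-1/(10k)$. After $k$ moves all segments would be settled, and (5) would give loss at most $(1+\varepsilon)L^*$. Hence, with probability at least $9/10$, some node has loss at most $(1+2\varepsilon)L^*+\delta\sigma$. Selection adds at most $\delta\sigma$. There are at most $(J+1)^k$ nodes, which gives the work bound.

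**Greedy Optimization** Start from $S=\{x_0\}$ and run $H=\lceil2k\ln(k/\delta)\rceil$ rounds, with $s=H+1$. In each round, make $\lceil\ln(10H)/q\rceil$ regret trials. Add the best resulting option, selected with $\eta=\delta/(2k)$ and $\beta=1/(10H)$.

Initially,

$$e(S)\le Loss(\{x_0\})-L^*\le\mathbb E\max_j\,(y_j-x_0)\cdot(w-\mu)\le\sigma\sqrt k .$$

With probability at least $4/5$, every selection succeeds and every round that starts with an unfinished set produces an option reducing the loss by at least $e(S)/k$. The selection error is at most $\delta\sigma/(2k)\le e(S)/(2k)$. Each such round therefore multiplies the excess by at most $1-1/(2k)$.

If the set were still unfinished after $H$ rounds, its excess would be at most $\sigma\sqrt k\cdot\delta/k\le\delta\sigma$. This contradicts $e(S)>\delta\sigma$. ∎

**Regret Seeding** The simplest strategy omits both averaging and selection. It starts from any one option, repeatedly draws a regret sample, and adds that user's favorite option. It can be viewed as a regret-weighted form of the sampling initialization in [18].

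**Theorem 2** *Let $\pi$ be log-concave and $\delta\in(0,1]$. With probability at least $3/4$, $2000k$ steps of regret seeding give*

$$Loss(S)\le50d\,L^*+\delta\sigma.$$

*The procedure uses $O(k^3/\delta^2)$ solver calls, and its work is polynomial in $k$, $d$ and $1/\delta$.*

**Proof**: Take $m=1$, $\kappa=24d$, $\gamma=1/(4k)$, $s=2000k+1$ and $n=\lceil4s/(\gamma\delta^2)\rceil$.

Suppose the current loss $L$ exceeds the stated bound. By (5), the excesses sum to at least $L/2$. The segments with $e_j(S)\ge\gamma L$ therefore have total excess at least $L/4$.

Lemma 3 settles each of these segments with probability at least $e_j(S)/(120L)$. The corresponding events are disjoint, because they place the sample in different segments. So a new segment is settled with probability at least $1/480$.

At most $k$ segments can be settled, so the expected number of steps taken while the bound fails is at most $480k$. Markov's inequality completes the proof. ∎

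## 6 Limits of Solver-Based Optimization

We now allow any randomized, adaptive algorithm with full knowledge of the belief and unlimited computation. It learns about $\mathbf X$ only through a solver, and it outputs options that the solver has returned.

As in oracle lower bounds for the radii of convex bodies [7], we hide valuable options behind a large background set. For a compact set $B$, write $h_B(z)=\max_{x\in B}x\cdot z$.

**Lemma 4** *Let $y_1,\dots,y_j$ be random vectors with $P(y_i\cdot z>h_B(z))\le1/R$ for all $i$ and $z$. Consider an algorithm that makes at most $R/(4j)$ calls. For some realization of the $y_i$ and some solver for $\mathbf X=B\cup\{y_1,\dots,y_j\}$, its output lies in $B$ with probability at least $3/4$.*

**Proof**: Let the solver answer from $B$, by a fixed rule, whenever $B$ contains a maximizer. Run the algorithm on $B$ alone. Its calls are independent of the $y_i$. By a union bound, with probability at least $3/4$ no $y_i$ beats $B$ on any call. In that event the run on $\mathbf X$ is identical. Averaging over the $y_i$ gives the required realization. ∎

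For a finite set $Y$ and $R\ge1$, let $B_R(Y)$ be the polytope of means of distributions on $Y$ whose probabilities are all at most $R/|Y|$. If $y$ is uniform on $Y$, then

$$P\big(y\cdot z>h_{B_R(Y)}(z)\big)\le1/R.\tag{6}$$

Otherwise, the uniform distribution on the violating points would be admissible, and its mean would also violate the bound.

**Theorem 3** *There is a universal $c>0$ with the following property. Let $a\ge1$, $k\ge2$, $0<\varepsilon\le1/12$ and*

$$d\ge\max\{2^{680a},\ (\log_2k)^2/\varepsilon^4\}.$$

*Let $\pi$ be uniform on $[-1,1]^d$. Suppose an algorithm makes at most $d^{\,c\ln k/(a\varepsilon^2)}$ calls and outputs at most $k^a$ options. Then, on some option space, its output satisfies*

$$Loss(S)>(1+\varepsilon)L^*+\sigma/20$$

*with probability at least $3/4$.*

**Proof**: Put

$$b=\lfloor\log_2k\rfloor,\qquad n=\lfloor(12\varepsilon)^{-2}\rfloor,\qquad Q=bn,\qquad\Lambda=b\sqrt n .$$

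Choose $Q$ disjoint blocks of $p=\lfloor d/Q\rfloor$ coordinates. Since $d\ge Q^2$, we have $2p\ge\sqrt d$. Let $Y$ consist of the vectors with exactly one entry $\pm1$ in each block and zeros elsewhere.

*The hidden options.* Draw $y$ uniformly from $Y$. Divide the blocks into $b$ groups of $n$, and let $y^{(i)}$ be the part of $y$ in group $i$. The hidden options are the $2^b\le k$ vectors $\sum_i\pm y^{(i)}$. Each is uniform on $Y$.

Let $N\ge1$ bound the number of calls, put $R=4kN$, and take $B=B_R(Y)$. By (6) and Lemma 4, for some $y$ the output lies in $B$ with probability at least $3/4$.

The variable $Z=y^{(i)}\cdot w$ is a sum of $n$ independent uniform variables. It satisfies $\mathbb EZ^2=n/3$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt n/3$. The hidden set therefore has

$$EUS=\sum_i\mathbb E|y^{(i)}\cdot w|\ge\Lambda/3.\tag{7}$$

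All options lie in the convex hull of $Y$. Hence $L^*\le Q$ and $\sigma\le2\sqrt{Q/3}$, which gives

$$\varepsilon L^*+\sigma/20<\Lambda/12+\Lambda/12=\Lambda/6.\tag{8}$$

*Background options are short.* Let $x\in B$ be the mean of an admissible distribution $\lambda$. Let $\lambda_i$ be its marginal on the $2p$ values of block $i$, and let $t_i$ be the largest probability in $\lambda_i$. The squared length of $x$ within that block is at most $\sum_v\lambda_i(v)^2\le t_i$.

The entropy of $\lambda_i$ is at most $\ln2+(1-t_i)\ln(2p)$. The entropy of $\lambda$ is at least $Q\ln(2p)-\ln R$. Subadditivity of entropy and $4k\le2^{4Q}$ now give

$$|x|^2\le\sum_it_i\le\frac{\ln R+Q\ln2}{\ln(2p)}\le\frac{2\ln N+10Q\ln2}{\ln d}.$$

We have $Q\ge(\log_2k)/(576\varepsilon^2)$. For a small enough $c$, the bound on the number of calls gives $\ln N\le Q\ln d/(136a)$. Together with $d\ge2^{680a}$, this yields $|x|^2\le Q/(34a)$.

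*Background sets have little value.* A uniform variable $U$ on $[-1,1]$ satisfies $\mathbb Ee^{tU}\le e^{t^2/6}$. We also have $\ln k\le1.39b$. By the sub-Gaussian maximal inequality, every $S\subseteq B$ with $|S|\le k^a$ satisfies

$$EUS(S)\le\sqrt{\frac23\cdot\frac{Q}{34a}\cdot a\ln k}<\Lambda/6 .$$

By (7), $Loss(S)-L^*>\Lambda/6$. Comparing with (8) proves the theorem. ∎

Take $a=1$ and any fixed $\delta\le1/20$. In the range of Theorem 3, pooling matches the lower bound, so the worst-case number of calls over log-concave beliefs is

$$d^{\,\Theta(\log k/\varepsilon^2)}.$$

Polynomially larger output sets do not change this order. Even for pairs, the degree of the polynomial in $d$ must grow like $1/\varepsilon^2$.

Our last result shows that both log-concavity and the additive term are needed.

**Theorem 4** *Let $k=2$ and let $d$ be sufficiently large.*

*(i) Let $\pi$ be uniform on the $2d$ signed coordinate vectors. For every algorithm making at most $e^{d/16}/8$ calls and returning a pair $S$, there is an option space with $L^*=0$ on which $Loss(S)\ge1/2\ge\sigma/4$ with probability at least $3/4$.*

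*(ii) Let $w=(G,1)$, with $G$ standard Gaussian in $\mathbb R^d$. For every algorithm making at most $e^{d/32}/4$ calls, there is an option space on which $Loss(S)>e^{d/4}L^*$ with probability at least $3/4$.*

**Proof**: (i) Let $Y=\{\pm1\}^d$, $R=e^{d/16}$ and $B=B_R(Y)$. Hide the pair $\pm y$, with $y$ uniform on $Y$. This pair gives every user utility $1$, which is the maximum possible. So $L^*=0$. Also $\sigma\le2$.

Pinsker's inequality and subadditivity of entropy give $|x|^2\le2\ln R=d/8$ for $x\in B$. Thus $\mathbb E(x\cdot w)^2\le1/8$, and any pair from $B$ has $EUS\le\sqrt{2/8}=1/2$. Apply (6) and Lemma 4.

(ii) Let

$$B=\{0\}\cup\{(v,-\sqrt d/2):|v|\le1/4\}.$$

Hide $y=(\theta,-\sqrt d/2)$, with $\theta$ uniform on the unit sphere. For a call $(z,z_0)$, this option beats $B$ only if $\theta\cdot z>|z|/4$. The spherical cap bound limits the probability of this event to $e^{-d/32}$, so Lemma 4 applies.

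Gaussian concentration gives

$$\mathbb Eh_B(w)=\tfrac14\mathbb E(|G|-2\sqrt d)_+\le e^{-d/2}.$$

Hence $L^*\le Loss(\{0,y\})\le e^{-d/2}$. Every subset of $B$ has loss at least

$$\mathbb E(\theta\cdot G-\sqrt d/2)_+-e^{-d/2}\ge e^{-d/8-O(\sqrt d)}.$$

This exceeds $e^{-d/4}$ for large $d$. ∎

These lower bounds also apply to noiseless choice queries of size $k$, with the number of calls reduced by $k$. Given a query $S$, another $k$ calls compute $T(S)$. By (1), the loss of $T(S)$ is at most the expected loss after asking $S$.

## 7 Conclusions

Under linear utilities and log-concave beliefs, a solver for single recommendations is enough to construct near-optimal recommendation sets and choice queries in any configuration space. For fixed set size and relative accuracy, the work is polynomial, with an additive error that can be made polynomially small. For small constant additive tolerance and large dimension, the exponent in the number of solver calls is determined up to a constant factor.

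Our guarantees concern the loss remaining after one query. They do not give a multiplicative approximation of EVOI when EVOI is much smaller than that loss. Returning at most $k$ options also takes work exponential in $k$ with our methods; greedy optimization and regret seeding avoid this by returning larger sets.

It remains open whether $k$ options can achieve a constant loss ratio, up to the additive term, with quasi-polynomial work. Another direction is to treat mixture priors and the constant noise model, whose posteriors need not be log-concave. Theorem 4 shows that any such extension must retain some assumption on the belief.
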